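\documentclass[11pt]{article}
\usepackage{parskip,palatino,amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dmax}{d_{\max}}
\newcommand{\Ch}{\mathsf{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\huge Optimal Estimation of Epidemic Thresholds\\[4pt] from a Single Random Walk}

\vspace{2ex}
Claude. Autonomous unpublished manuscript

\vspace{2ex}
\textbf{ABSTRACT}
\end{center}
The ability of a pathogen to spread through a contact network is commonly judged by the epidemic threshold, the reciprocal of the network's spectral radius.
Dasgupta and Sengupta showed that, under the rank-one Chung-Lu model, this threshold can be estimated from the degrees seen along a short random walk.
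We show that the same data suffice far beyond that model, and we determine how long the walk must be.
Let $H$ bound the ratio of the largest degree to the spectral radius, and consider random graphs whose edge probabilities are within a constant factor of the Chung-Lu probabilities.
For models of rank $K$, a small relative error $\epsilon$ can be reached with $(\Theta(H))^{2K-1}\epsilon^{-2}$ steps after mixing, and no fewer.
With no restriction on the rank, the exponent $2K-1$ becomes $(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$, so that $r$ steps give error $r^{-1/2+o(1)}$.
We also prove a model-free guarantee for every connected network, with a lower bound that matches it up to a constant factor in the exponent.
The number of nodes does not appear in any of these walk lengths.

\section{Introduction}

Contagious diseases move through a population along social contacts.
Compartmental models, going back to \citet{KM}, treat all individuals as equally likely to meet, while network models record who actually meets whom.
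In the usual mean-field analysis of a network model, the boundary between extinction and an epidemic depends on the network only through the spectral radius $\lambda(A)$ of its adjacency matrix \citep{CWWLF}.
A full contact network is rarely available, so this number has to be inferred from a sample.

\citet{DS} treated this as a problem of statistical network inference.
Their estimator follows a random walk and averages the degrees that it sees.
The average converges to $\sum_i d_i^2/\sum_i d_i$, which is close to $\lambda(A)$ under the Chung-Lu model \citep{CLV}.
That model has rank one, and so it has no communities and no assortative mixing.
With just two communities the average degree along the walk can miss $\lambda(A)$ by a constant factor, however long the walk is.
Dasgupta and Sengupta left wider model classes and model-free estimation as open problems.

The general methods known to us need much more data on large sparse networks.
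Sampling a principal submatrix approximates eigenvalues to within a fraction of the Frobenius norm \citep{SW}, with optimal bounds due to \citet{MWW}.
For relative error $\epsilon$ on a network with $n$ nodes and $m$ edges, these bounds call for at least of order $m/(\epsilon\lambda(A))^2$ nodes, which is $n^{1-o(1)}$ when the degrees are polylogarithmic.
The dimension-independent methods of \citet{HMWW} need a sparse vector that overlaps the leading eigenvector.
The method of \citet{GL} allows a dense guiding vector, but its cost is a power of the maximum degree.
Among random walk methods, \citet{HS} estimate $\lambda(A)$ by detecting closed walks, and \citet{RR} estimate the spectrum of the walk on a blockmodel from observed block labels.
For the spectral density of the normalized adjacency matrix, which does not determine $\lambda(A)$, see \citet{CKSV} for upper bounds and \citet{JMSS} and \citet{PWYY} for lower bounds.

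In this paper, we keep the sampling scheme of \citet{DS} and change only what is computed from the sample.
Products of \emph{consecutive} degrees turn out to determine $\lambda(A)$ on every connected network.
We use them to find the walk length that is necessary and sufficient for random graphs of any finite rank and of unrestricted rank (Theorem~\ref{thm:main}), and for arbitrary networks (Theorems~\ref{thm:any} and~\ref{thm:lowany}).
The rank-one case recovers the guarantee of Dasgupta and Sengupta under weaker conditions, with one correction: the factor $\epsilon^{-3/2}$ in their Theorem~5 and Corollary~6.1 has to be $\epsilon^{-2}$.

Section 2 sets up the problem and defines the estimators.
Section 3 proves the upper and lower bounds.
Section 4 works through an example, and Section 5 discusses limitations and open questions.

\begin{table}[h]
\centering
\caption{Common symbols}
\begin{tabular}{|l|p{11cm}|}
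\hline
Symbol & Meaning\\
\hline
$\lambda(\cdot)$, $\|\cdot\|$, $\|\cdot\|_F$ & spectral radius, Euclidean or operator norm, Frobenius norm\\
$d$, $\delta$ & vectors of degrees and of expected degrees\\
$T_1(A)$ & $\sum_i d_i^2/\sum_i d_i$\\
$H(A)$ & $\dmax/\lambda(A)$, which is at least $1$\\
$\omega(A)$ & squared cosine of the angle between $d$ and the Perron vector of $A$\\
$Q$, $\gamma$ & transition matrix of the walk, and its gap $\min\{1,1-\lambda_2(Q)\}$\\
$|p|$ & sum of the absolute values of the coefficients of a polynomial $p$\\
$\Ch_N$ & Chebyshev polynomial, $\Ch_N(\cos\phi)=\cos N\phi$\\
\hline
\end{tabular}
\end{table}

\section{Epidemic thresholds}

Let $A$ be the adjacency matrix of a connected simple graph with $n$ nodes and $m\ge1$ edges.
For a pathogen with infection rate $\beta$ and recovery rate $\mu$, the mean-field criterion predicts an epidemic when $\beta/\mu>1/\lambda(A)$.
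We take $1/\lambda(A)$ as the definition of the threshold, and we call an estimate $T$ \emph{$\epsilon$-accurate} if $|T/\lambda(A)-1|\le\epsilon$.
Throughout, $0<\epsilon\le1/2$.

\subsection{Problem statement and heuristics}

We observe $r$ consecutive nodes $X_1,\dots,X_r$ of a simple random walk, together with their degrees $D_t=d_{X_t}$.
An \emph{estimator} is any function of these data and of $n$, possibly randomized.
We take the walk to be stationary, so that $\Pr[X_1=i]=d_i/2m$.
Starting at an arbitrary node and discarding a burn-in, as in \citet{DS}, changes each probability by at most the total variation distance from stationarity.

The estimator of Dasgupta and Sengupta is $T_2=r^{-1}\sum_t D_t$, and its mean is $T_1(A)$.
It ignores the order in which the degrees were seen.
To use that order, note that the walk follows a given sequence of adjacent nodes $v_1,\dots,v_j$ with probability $(d_{v_1}/2m)\prod_{i<j}d_{v_i}^{-1}$.
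Multiplying by $d_{v_1}\cdots d_{v_j}$ and summing gives
\begin{equation}\label{eq:moments}
M_j:=E[D_1\cdots D_j]=\frac{d'A^{j-1}d}{2m}=T_1(A)\,\lambda(A)^{j-1}\int y^{j-1}\,d\nu(y),\qquad j\ge1.
\end{equation}
Here $\nu$ is the probability measure on $[-1,1]$ that puts mass $\langle d,x_i\rangle^2/\|d\|^2$ at $\lambda_i/\lambda(A)$, where $(\lambda_i,x_i)$ are orthonormal eigenpairs of $A$.
It has an atom of mass $\omega(A)>0$ at $1$.

Our task is therefore to locate the right endpoint of a measure from noisy moments.
Each further moment will cost a factor of order $H(A)$ in walk length, so the main question is how many moments are needed.

\subsection{Beyond the Chung-Lu model}

Let $P$ be a symmetric matrix with entries in $[0,1]$, and let $A(i,j)\sim\mathrm{Bernoulli}(P(i,j))$ independently for $i<j$.
Put $\delta=P\mathbf 1$ and $W=\sum_i\delta_i$.
For $\kappa\ge1$, $H\ge1$ and $K\in\{1,2,\dots,\infty\}$, let $\mathcal P(\kappa,H,K)$ be the class of sequences $P=P_n$ that satisfy the following for large $n$.
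\begin{itemize}
\item[(M1)] $\kappa^{-1}\delta_i\delta_j/W\le P(i,j)\le\kappa\,\delta_i\delta_j/W$ for all $i,j$.
\item[(M2)] $\delta_{\min}/\log n\to\infty$ and $\lambda(P)/\sqrt{\delta_{\max}}\to\infty$.
\item[(M3)] $\delta_{\max}\le H\lambda(P)$ and $\operatorname{rank}(P)\le K$.
\end{itemize}
The Chung-Lu model is the case $\kappa=K=1$.
Condition (M1) holds, with $\kappa=(b_+/b_-)^2$, whenever $P(i,j)=\theta_i\theta_jb_{ij}$ with arbitrary $\theta_i>0$ and $0<b_-\le b_{ij}\le b_+$.
This covers degree-corrected and mixed-membership blockmodels with positive block matrices.
It also covers latent space and graphon models with kernels bounded away from $0$ and $\infty$, with no smoothness requirement.
Condition (M2) is weaker than the conditions behind the sampling guarantee of \citet{DS}, which include $\delta_{\min}\gg\log n$ and $\lambda(P)>\sqrt{\delta_{\max}}\log n$.
The target is always the spectral radius of the realized network $A$.

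\subsection{Sampling based approximations}

Put $\hat M_0=1$, and estimate $M_j$ by a moving average of products,
\begin{equation}\label{eq:Mhat}
\hat M_j=\frac1{r-j+1}\sum_{t=1}^{r-j+1}D_tD_{t+1}\cdots D_{t+j-1}.
\end{equation}
Our first estimator uses no model.
For an integer $k\ge0$ and $\theta>0$, define the symmetric matrix
\begin{equation}\label{eq:S}
S(\theta)_{ab}=\frac{\hat M_{a+b+2}-\theta\hat M_{a+b+1}}{\hat M_1\,\theta^{a+b+1}},\qquad 0\le a,b\le k.
\end{equation}
With exact moments, $S(\theta)$ would be negative semidefinite for all $\theta\ge\lambda(A)$.
An eigenvalue above a tolerance $\tau\in(0,1]$ is thus evidence that $\lambda(A)>\theta$.

\begin{algorithm}[h]
\caption{WalkMomentEstimate$(r,k,\tau)$}
\begin{algorithmic}[1]
\State Run the walk until it has mixed, then record the degrees $D_1,\dots,D_r$.
\State Compute $\hat M_1,\dots,\hat M_{2k+2}$ from \eqref{eq:Mhat}.
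\State Return $T_3$, the largest $\theta>0$ for which $S(\theta)$ has an eigenvalue at least $\tau$.
\end{algorithmic}
\end{algorithm}

The maximum exists because $S(\theta)_{00}\to\infty$ as $\theta\to0$, while $S(\theta)\to\diag(-1,0,\dots,0)$ as $\theta\to\infty$.
It is the largest positive root of $\det(S(\theta)-\tau I)$.
The moments take $O(rk)$ arithmetic operations.

When a bound $K$ on the rank is known, one moment can be saved.
Let $\hat L$ be the linear functional on polynomials with $\hat L(t^j)=\hat M_j$.
Given $g,\tau\in(0,1)$, call $\theta>0$ \emph{feasible} if there are real $\theta_2,\dots,\theta_K$ with $|\theta_i|\le(1-g)\theta$ such that
\begin{equation}\label{eq:feasible}
q(t)=(t-\theta)\prod_{i=2}^K(t-\theta_i)\quad\text{satisfies}\quad|\hat L(t^aq)|\le\tau\theta^{K+a}\quad\text{for }0\le a<K.
\end{equation}
Let $T_4$ be the infimum of the feasible values.
It uses only $\hat M_1,\dots,\hat M_{2K-1}$, and for $K=1$ it equals $T_2/(1+\tau)$.

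Several of the ingredients are known.
Weighting a walk by a product of degrees is standard importance sampling, used for closed walks by \citet{HS}.
Localizing matrices like \eqref{eq:S}, with exact moments, were used by \citet{Las} to bound the support of a measure and by \citet{PDJ} to bound spectral radii.
The estimator $T_4$ is a form of Prony's method.
Annihilating polynomials and moment matching, which we use below, are familiar tools for mixture models \citep{WY}.

\section{Theoretical results on approximation errors}

Let $r^*(\epsilon)$ be the least $r$ for which some estimator satisfies $\liminf_n\Pr[T\text{ is $\epsilon$-accurate}]\ge2/3$ for every sequence in $\mathcal P(\kappa,H,K)$.
The estimator may depend on $\epsilon,\kappa,H$ and $K$.
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\kappa>1$. There are an absolute constant $c>0$, and constants $C,c_0>0$ depending only on $\kappa$, such that the following hold for all $H\ge3$.
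\begin{itemize}
\item[(a)] If $K<\infty$ and $\epsilon\le(c_0/K)^K$, then
\[
(cH)^{2K-1}\,\epsilon^{-2}\le r^*(\epsilon)\le(CH)^{2K-1}\,\epsilon^{-2}.
\]
\item[(b)] If $K=\infty$, put $K_\epsilon=\log(1/\epsilon)/\log\log(1/\epsilon)$. Then, as $\epsilon\to0$ and uniformly in $H$,
\[
(cH)^{(2+o(1))K_\epsilon}\,\epsilon^{-2}\le r^*(\epsilon)\le(CH)^{(2+o(1))K_\epsilon}\,\epsilon^{-2}.
\]
\end{itemize}
\end{theorem}

The upper bounds are Theorems~\ref{thm:full} and~\ref{thm:rank}, which hold for every $\epsilon\le1/2$ and also allow $H$ to grow with $n$.
The lower bounds follow from Theorem~\ref{thm:low}.
In each upper bound, taking the median of $O(\log(1/\alpha))$ independent runs reduces the failure probability of the walk to $\alpha$.
The constants $C$ and $c$ may change between statements.

\subsection{Convergence of the walk moments}

In this subsection and the next, $A$ is any fixed connected network, and we write $\lambda=\lambda(A)$ and $T_1=T_1(A)$.

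\begin{lemma}\label{lem:mom}
Let $1\le J\le r$ and $0<\zeta\le1$. The inequalities $|\hat M_j-M_j|\le\zeta T_1\lambda^{j-1}$, for $1\le j\le J$, all hold except with probability at most
\[
\frac{4J^2}{\gamma\zeta^2r}\cdot\frac{\dmax}{T_1}\,H(A)^{J-1}.
\]
\end{lemma}

\begin{proof}
We may assume $r\ge2J$, since otherwise the bound exceeds $1$.
Fix $j$, and let $Z_t=D_t\cdots D_{t+j-1}$ and $r'=r-j+1\ge r/2$.
By \eqref{eq:moments},
\[
\Var Z_1\le\dmax^jM_j\le\dmax^jT_1\lambda^{j-1}.
\]
By reversibility, $E[Z_1\mid X_1=v]=E[Z_1\mid X_j=v]$; write this common value as $M_j+f(v)$.
For $s\ge j-1$, the Markov property gives $\Cov(Z_1,Z_{1+s})=\langle f,Q^{s-j+1}f\rangle$ in the stationary inner product.
Here $f$ has mean zero and $\langle f,f\rangle\le\Var Z_1$.

Let $b_0\ge b_1\ge\cdots$ be finitely many weights in $[0,1]$, and let $z\ne1$ be an eigenvalue of $Q$.
Then $\sum_ub_uz^u\le1/\gamma$, by the geometric series if $z\ge0$ and by alternation of signs if $z<0$.
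We expand $f$ in eigenfunctions of $Q$, and bound each of the first $j-1$ covariances by $\Var Z_1$, to get
\[
\Var\hat M_j\le\frac2{r'}\sum_{s=0}^{r'-1}\Big(1-\frac s{r'}\Big)\Cov(Z_1,Z_{1+s})\le\frac4r\Big(j-1+\frac1\gamma\Big)\Var Z_1\le\frac{4j}{\gamma r}\dmax^jT_1\lambda^{j-1}.
\]
Chebyshev's inequality and a union bound over $j$ finish the proof.
\end{proof}

\subsection{Convergence of $T_3$ on an arbitrary network}

We first show that $T_3$ is accurate whenever a suitable polynomial exists.
The algorithm does not need to know this polynomial.

\begin{lemma}\label{lem:oracle}
Except with probability at most
\begin{equation}\label{eq:fail}
\frac{400(k+1)^4}{\gamma\tau^2r}\cdot\frac{\dmax}{T_1}\,H(A)^{2k+1},
\end{equation}
we have $T_3\le\lambda$, and we also have $T_3\ge(1-\epsilon)\lambda$ provided that some polynomial $p\ne0$ of degree at most $k$ satisfies
\begin{equation}\label{eq:cert}
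\int(y-1+\epsilon)\,p(y)^2\,d\nu(y)\ge2\tau|p|^2.
\end{equation}
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:mom} with $J=2k+2$ and $\zeta=\tau/(5(k+1))$.
In particular $\hat M_1/T_1\in[4/5,6/5]$.
For $s>0$ and $v\in\mathbb R^{k+1}$, put $q(y)=\sum_av_a(y/s)^a$.
Since $|\cdot|$ is submultiplicative, \eqref{eq:moments} and \eqref{eq:S} give
\[
\Big|\frac{\hat M_1}{T_1}\,v'S(s\lambda)v-\int(y/s-1)\,q(y)^2\,d\nu(y)\Big|\le\zeta(1+1/s)|q|^2.
\]
If $s\ge1$, the integral is at most zero and $|q|^2\le(k+1)\|v\|^2$.
Hence $v'S(s\lambda)v\le\tau\|v\|^2/2$ for all $v$, and $T_3\le\lambda$.

If $s=1-\epsilon$, choose $v$ so that $q=p$.
Then $\|v\|\le|p|$, and \eqref{eq:cert} gives $v'S(s\lambda)v\ge\frac56(2\tau-2\zeta)|p|^2/s\ge\tau\|v\|^2$.
Hence $T_3\ge(1-\epsilon)\lambda$.
\end{proof}

Chebyshev polynomials now give a model-free guarantee, as they do for the Lanczos method \citep{KW}.

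\begin{theorem}\label{thm:any}
There is an absolute constant $C$ with the following property.
Let $A$ be a connected network with $\omega(A)\ge\omega$, and let
\[
k\ge\frac{\log(8/\omega)}{2\sqrt\epsilon},\qquad\tau=\frac{16^{-k}}{18},\qquad r\ge\frac1\gamma\cdot\frac{\dmax}{T_1}\,\big(CH(A)\big)^{2k+1}.
\]
Then $(1-\epsilon)\lambda\le T_3\le\lambda$ with probability at least $9/10$.
If the second largest eigenvalue of $A$ is at most $(1-g)\lambda$, where $0<g\le1/2$, the condition on $k$ may be replaced by $k\ge\log(16/(\omega\epsilon))/(2\sqrt g)$.
\end{theorem}

\begin{proof}
For $C$ large enough, \eqref{eq:fail} is at most $1/10$.
It remains to find $p$ of degree $k$ with $|p|\le3\cdot4^k$ for which the integral in \eqref{eq:cert} is at least $1$.

For $0<t\le1/2$ let $z_t(y)=(2y+t)/(2-t)$.
This maps $[-1,1-t]$ onto $[-1,1]$, and $z_t(1)\ge1+t\ge\cosh\sqrt t$.
Thus $\Ch_N(z_t(1))\ge\frac12e^{N\sqrt t}$.
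Also $|z_t|\le5/3$, so the recurrence $\Ch_{i+1}(z)=2z\Ch_i(z)-\Ch_{i-1}(z)$ gives $|\Ch_i(z_t)|\le4^i$.

For the first claim take $p=1+2\sum_{i=1}^k\Ch_i(z_\epsilon)$.
The formula for the Dirichlet kernel gives
\[
(y-1+\epsilon)\,p(y)^2=(1-\epsilon/2)\big(\Ch_{2k+1}(z_\epsilon(y))-1\big).
\]
Since $\Ch_{2k+1}\ge-1$ on $[-1,\infty)$, the integral is at least $\frac34(\frac\omega2e^{2k\sqrt\epsilon}-2)\ge1$.
For the second claim take $p=\Ch_k(z_g)$.
Then $p^2\le1$ on the support of $\nu$ apart from the point $1$, so the integral is at least $\frac{\omega\epsilon}4e^{2k\sqrt g}-2\ge1$.
\end{proof}

The factor $\gamma^{-1}\dmax/T_1$ is the one that appears in Theorem~5 of \citet{DS}.
The quantity being estimated is now $\lambda(A)$ itself.

\subsection{Convergence of $T_3$ and $T_4$ under the random graph model}

Random graphs need far fewer moments, because few of their eigenvalues are comparable to $\lambda(A)$.
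We use the following result of \citet[Corollary 3.12 and Remark 3.13]{BvH}.
Let $Y$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded in absolute value by $b$, and let $\sigma^2=\max_i\sum_jE[Y_{ij}^2]$.
Then $\Pr[\|Y\|\ge C\sigma+t]\le ne^{-ct^2/b^2}$ for all $t\ge0$, with absolute constants $C,c>0$.

\begin{lemma}\label{lem:conc}
Under (M2), the following hold with probability tending to one:
(i) $\max_i|d_i/\delta_i-1|=o(1)$;
(ii) $\|A-P\|\le C\sqrt{\delta_{\max}}=o(\lambda(P))$;
(iii) the ordered eigenvalues of $Q$ and of $\diag(\delta)^{-1}P$ differ by $o(1)$, uniformly.
\end{lemma}

\begin{proof}
Claim (i) follows from Chernoff's bound and a union bound.
For (ii), apply the quoted result to $A-E[A]$, and note that $P-E[A]$ is diagonal with norm at most $1$.
For (iii), apply it to $\diag(\delta)^{-1/2}(A-E[A])\diag(\delta)^{-1/2}$, for which $\sigma^2$ and $b$ are at most $1/\delta_{\min}$.
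Together with (i), this shows that $\diag(d)^{-1/2}A\diag(d)^{-1/2}$ and $\diag(\delta)^{-1/2}P\diag(\delta)^{-1/2}$ differ by $o(1)$ in norm.
Weyl's inequality gives (iii).
\end{proof}

For the rest of this subsection put $g=1/(2\kappa^2)$ and $\tilde\delta=\|\delta\|^2/W$, and let $x$ be the unit Perron vector of $P$.

\begin{lemma}\label{lem:struct}
Let $P\in\mathcal P(\kappa,H,\infty)$. Then
\begin{equation}\label{eq:pop}
\tilde\delta/\kappa\le\lambda(P)\le\|P\|_F\le\kappa\tilde\delta,\qquad\langle\delta,x\rangle^2\ge W\lambda(P)/\kappa,
\end{equation}
and all other eigenvalues of $P$ have modulus at most $(1-2g)\lambda(P)$.
With probability tending to one, the network is connected, all other eigenvalues of $A$ have modulus at most $(1-g)\lambda(A)$, and
\[
\gamma\ge g,\qquad\omega(A)\ge g,\qquad H(A)\le2H,\qquad\dmax/T_1(A)\le2\kappa H.
\]
\end{lemma}

\begin{proof}
By (M1), $\delta'P\delta\ge\tilde\delta\|\delta\|^2/\kappa$, $\|P\|_F\le\kappa\tilde\delta$ and $x'Px\le\kappa\langle\delta,x\rangle^2/W$.
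This proves \eqref{eq:pop}.

Recall Doeblin's bound: if every row of a stochastic matrix dominates $t$ times a fixed probability vector, then all its eigenvalues but one have modulus at most $1-t$.
By (M1), this applies to $\diag(\delta)^{-1}P$ with $t=1/\kappa$.
Also $\lambda(P)x_i\le\kappa\delta_i\langle\delta,x\rangle/W$, so
\[
\frac{P(i,j)x_j}{\lambda(P)x_i}\ge\frac1{\kappa^2}\cdot\frac{\delta_jx_j}{\langle\delta,x\rangle}.
\]
The matrix on the left is stochastic and similar to $P/\lambda(P)$, which gives the gap for $P$.

The claims about $A$ now follow from Lemma~\ref{lem:conc} and Weyl's inequality, since $T_1(A)\sim\tilde\delta$ and $\lambda(A)\sim\lambda(P)$.
For the overlap, the Davis-Kahan theorem puts the Perron vector of $A$ within $o(1)$ of $x$, and \eqref{eq:pop} gives $\langle\delta,x\rangle^2/\|\delta\|^2\ge\kappa^{-2}=2g$.
\end{proof}

The proof bounds all nontrivial eigenvalues of $Q$ in modulus, so a burn-in of $O(\kappa\log n)$ steps is enough in this class.
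We first treat models of unrestricted rank.
The choice of polynomial is borrowed from the theory of superlinear convergence of Krylov methods \citep{Win}.

\begin{theorem}\label{thm:full}
There are constants $C,C_2$ depending only on $\kappa$ with the following property.
Let $P\in\mathcal P(\kappa,H,\infty)$, where $H$ may depend on $n$.
Fix $\epsilon$ and an integer $k\ge1$ with $(C_2/k)^k\le\epsilon$, and take
\[
\tau=\epsilon g^{2k+1}4^{-k-1},\qquad r\ge(CH)^{2k+2}\epsilon^{-2}.
\]
Then $(1-\epsilon)\lambda(A)\le T_3\le\lambda(A)$ with probability at least $9/10-o(1)$.
\end{theorem}

\begin{proof}
Work on the events of Lemmas~\ref{lem:conc} and~\ref{lem:struct}.
By (M2), for large $n$ we have
\begin{equation}\label{eq:krange}
k<\lambda(P)^2/\delta_{\max}.
\end{equation}
List the eigenvalues of $A/\lambda(A)$ as $y_1=1,y_2,\dots,y_n$ in order of decreasing modulus.
Weyl's inequality for singular values, the Cauchy-Schwarz inequality, \eqref{eq:pop} and \eqref{eq:krange} give
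\[
\frac1k\sum_{l=2}^{k+1}|y_l|\le\frac{\|P\|_F/\sqrt k+\|A-P\|}{\lambda(A)}\le\frac{C_1}{\sqrt k},
\]
where $C_1$ depends only on $\kappa$.
Take $p(y)=\prod_{l=2}^{k+1}(y-y_l)$, so that $|p|\le2^k$ and $p(1)\ge g^k$.
For $i>k+1$, the inequality of arithmetic and geometric means gives
\[
p(y_i)^2\le\prod_{l=2}^{k+1}(2|y_l|)^2\le(4C_1^2/k)^k.
\]
With $C_2=16C_1^2/g^3$, the right side is at most $(g^3/4)^k\epsilon\le\epsilon g^{2k+1}/4$.
Since $\omega(A)\ge g$,
\[
\int(y-1+\epsilon)p(y)^2\,d\nu(y)\ge\epsilon g^{2k+1}-\tfrac12\epsilon g^{2k+1}\ge2\tau|p|^2.
\]
Thus Lemma~\ref{lem:oracle} applies.
By Lemma~\ref{lem:struct}, the probability \eqref{eq:fail} is at most $(CH)^{2k+2}/(10\epsilon^2r)$ for a suitable $C$.
\end{proof}

At a small cost, the tuning can be made independent of every model parameter.

\begin{corollary}\label{cor:free}
Let $r\to\infty$ with $r\le n$, and take $k=\lceil\log r/\log\log r\rceil$ and $\tau=r^{-1/2}\exp(\log r/\sqrt{\log\log r})$.
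For all fixed $\kappa,H$ and all $P\in\mathcal P(\kappa,H,\infty)$, with probability tending to one,
\[
0\le1-T_3/\lambda(A)\le r^{-1/2+o(1)}.
\]
\end{corollary}

\begin{proof}
Put $\epsilon=4^{k+1}g^{-2k-1}\tau=r^{-1/2+o(1)}$.
Then $(C_2/k)^k=r^{-1+o(1)}\le\epsilon$.
Condition \eqref{eq:krange} holds because $\lambda(P)^2/\delta_{\max}\ge\delta_{\max}/H^2\gg\log n$.
So the preceding proof applies, and \eqref{eq:fail} is $e^{O(k)}/(\tau^2r)\to0$.
\end{proof}

Next we treat models of finite rank.

\begin{theorem}\label{thm:rank}
There is a constant $C$ depending only on $\kappa$ with the following property.
Fix $\epsilon$ and $K<\infty$, and let $P\in\mathcal P(\kappa,H,K)$, where $H$ may depend on $n$.
If
\[
\tau=\frac{\epsilon g^{2K-2}}{2^{K+1}\kappa},\qquad r\ge(CH)^{2K-1}\epsilon^{-2},
\]
then $T_4$ is $\epsilon$-accurate with probability at least $9/10-o(1)$.
\end{theorem}

\begin{proof}
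Let $\lambda_1=\lambda(P),\lambda_2,\dots,\lambda_K$ be the nonzero eigenvalues of $P$, padded with zeros.
Define a linear functional $L$ by $L(t^j)=\mathbf 1'P^{j+1}\mathbf 1/W$.
By the spectral theorem, $L(f)=\sum_{i\le K}\alpha_if(\lambda_i)$ for some real weights $\alpha_i$, and \eqref{eq:pop} gives $\alpha_1=\langle\delta,x\rangle^2/(\lambda_1W)\ge1/\kappa$.

We have $L(1)=1$, and $L(t^j)=\delta'P^{j-1}\delta/W$ for $j\ge1$.
Comparing with \eqref{eq:moments}, and using Lemma~\ref{lem:conc} and $\tilde\delta\le\kappa\lambda_1$, we get $M_j-L(t^j)=o(\lambda_1^j)$ for each fixed $j$.
Apply Lemma~\ref{lem:mom} with $J=2K-1$ and $\zeta=2^{-K}\tau/(2\kappa)$, and use Lemma~\ref{lem:struct}.
For $C$ large enough, with probability at least $9/10-o(1)$,
\begin{equation}\label{eq:close}
|\hat L(t^j)-L(t^j)|\le2^{-K}\tau\lambda_1^j,\qquad0\le j\le2K-1.
\end{equation}
Conditions \eqref{eq:feasible} and \eqref{eq:close} respect a change of units for $t$, so we may take $\lambda_1=1$.

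Let $p(t)=\prod_{i=2}^K(t-\lambda_i)$.
The polynomial $q=(t-1)p$ has $|q|\le2^K$ and $L(t^aq)=0$ for all $a$.
By \eqref{eq:close}, $\theta=1$ is feasible, and so $T_4\le1$.

Conversely, let $\theta\le1$ be feasible with polynomial $q$.
Again $|q|\le2^K$, so $|L(t^aq)|\le2\tau$ for $0\le a<K$.
Since $p$ has degree $K-1$ and $|p|\le2^{K-1}$,
\[
2^K\tau\ge L(pq)=\alpha_1p(1)q(1)\ge\kappa^{-1}g^{2K-2}(1-\theta).
\]
Therefore $\theta\ge1-\epsilon/2$.
The claim follows because $\lambda(A)\sim\lambda(P)$.
\end{proof}

\subsection{Lower bounds}

Our lower bounds compare two blockmodels that look almost the same from the walk.
A \emph{template} consists of a finite set of types, a positive probability vector $(\varpi_a)$, weights $h_a>0$, and a symmetric matrix $\Gamma\ge0$ with $\sum_b\Gamma(a,b)\varpi_b=1$.
Its \emph{type chain} $a_1,a_2,\dots$ starts from $\varpi$ and has transition probabilities $\Gamma(a,b)\varpi_b$.
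We assume that this chain is irreducible.

To build a network, divide the $n$ nodes among the types in proportion to $\varpi_a/h_a$, up to rounding, uniformly at random.
Writing $a(i)$ for the type of node $i$, set
\[
w_i=h_{a(i)}\log^3n,\qquad P(i,j)=\Gamma(a(i),a(j))\,w_iw_j\Big/\sum_lw_l.
\]
Then $\delta_i=(1+O(1/n))w_i$, condition (M2) holds, and $P$ has the rank of $\Gamma$.
In the basis of normalized type indicators, $P/\log^3n$ converges to the matrix
\[
B(a,b)=\sqrt{\varpi_ah_a}\;\Gamma(a,b)\,\sqrt{\varpi_bh_b},
\]
and the direction of $\delta$ converges to that of $(\sqrt{\varpi_ah_a})_a$.
By Lemma~\ref{lem:conc}, $\lambda(A)/\log^3n\to\lambda(B)$ in probability.

\begin{lemma}\label{lem:two}
Fix $r$ and two templates.
Suppose that the ratio of their values of $\lambda(B)$ exceeds $(1+\epsilon)/(1-\epsilon)$, and that their laws of $(h_{a_1},\dots,h_{a_r})$ are within $1/10$ in total variation.
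Then, under one of the two, any estimator fails to be $\epsilon$-accurate with probability at least $0.45-o(1)$.
\end{lemma}

\begin{proof}
All approximations in this proof are in total variation.
By Lemma~\ref{lem:conc}(i), at a cost of $o(1)$ we may draw $X_1$ with probability proportional to $w_i$, independently of the edges.
When the walk reaches a new node, of type $a$ say, expose its edges to the unvisited nodes.
The numbers of new neighbors of the various types $b$ are independent binomials.
By Le Cam's inequality they can be replaced, at a cost of $O(n^{-1}\log^6n)$, by independent Poisson variables with means $h_a\Gamma(a,b)\varpi_b\log^3n$.

The total is then Poisson with mean $h_a\log^3n$.
Given a positive total, a uniformly chosen new neighbor has type $b$ with probability $\Gamma(a,b)\varpi_b$.
Given its type, this neighbor is uniform among the unvisited nodes of that type.
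So it is adjacent to an earlier node of the walk with probability $O(n^{-1}\log^3n)$.
The probability that the walk steps back is $O(\log^{-3}n)$.

Up to $o(1)$, the data can therefore be generated as follows.
The types follow the type chain.
Given the types, the degrees are independent Poisson variables with means $h_{a_t}\log^3n$, increased by one for $t\ge2$.
The labels are distinct and uniformly random.
This rule uses only $(h_{a_t})$ and is the same for both templates, so the two laws of the data are within $1/10+o(1)$.
The two error probabilities of any test thus sum to at least $0.9-o(1)$.
Outside an event of probability $o(1)$, an $\epsilon$-accurate estimate identifies the template.
\end{proof}

We also need the Rudin-Shapiro signs \citep[Theorem I]{Rud}: there are $s_1,s_2,\ldots\in\{-1,1\}$ such that $|\sum_{j=1}^Ns_je^{ij\phi}|\le5\sqrt N$ for all $N$ and all real $\phi$.
They let a bounded kernel have $K-1$ eigenvalues of order $K^{-1/2}$, which is the extreme case in the proof of Theorem~\ref{thm:full}.

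\begin{theorem}\label{thm:low}
Let $\kappa>1$, $H\ge3$ and $K<\infty$. Put $\eta=(1-1/\kappa)/100$ and $c_0=(\eta/48)^2$.
If $\epsilon\le(c_0/K)^K$, then $r^*(\epsilon)\ge(cH)^{2K-1}\epsilon^{-2}$, where $c>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $N=2K-1$ and $\rho=\eta/\sqrt K$.
We construct a perturbation that moves the spectral radius but leaves the joint law of any $N-1$ observed weights unchanged.

\emph{The templates.}
There are $4K$ communities, indexed by the angles $a=2\pi l/(4K)$, $0\le l<4K$.
Inner products refer to the uniform measure on these angles, which integrates trigonometric polynomials of degree less than $4K$ exactly.
The functions $e_0=1$ and $e_j=\sqrt2\cos(ja)$, $1\le j<K$, are orthonormal.
For $\xi\in[0,1]$ define
\[
\Gamma(a,b)=1+\rho\sum_{j=1}^{K-1}s_je_j(a)e_j(b),\qquad u_\xi(a)=\frac{\cos a+\xi\cos((2K-2)a)}8.
\]
Then $|u_\xi|\le1/4$.
Since $e_j(a)e_j(b)=\cos j(a-b)+\cos j(a+b)$, we also have $|\Gamma-1|\le10\eta$.

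Each community has mass $1/(4K)$ and is split into two types.
A fraction $p_0(1+u_\xi(a))$ of its mass, where $p_0=1/(H-1)$, goes to \emph{hubs} of weight $H$.
The rest has weight $1$, so the mean weight in community $a$ is $2+u_\xi(a)$.
The kernel $\Gamma$ depends on a type only through its community.

Let $\mathcal Q$ be the Markov operator with kernel $\Gamma$, and let $G$ be multiplication by $2+u_\xi$.
Then $\Lambda(\xi):=\lambda(B)$ is the Perron root of $\mathcal QG$, and it lies in $[7/4,9/4]$.
It follows that the resulting models belong to $\mathcal P(\kappa,H,K)$.

Let $U_\xi$ be the $K\times K$ matrix with entries $\langle e_i,u_\xi e_j\rangle$.
It is tridiagonal, with off-diagonal entries in $[1/16,1/8]$ and row sums at most $1/4$.
Its diagonal vanishes except at the \emph{corner} $(K-1,K-1)$.
The corner entry is $\xi/16$, or $\xi/8$ if $K=1$, and no other entry depends on $\xi$.

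\emph{The spectral radii are separated.}
Let $v$ be the unit Perron vector of $G^{1/2}\mathcal QG^{1/2}$, and put $f=G^{-1/2}v$.
Then $\mathcal QGf=\Lambda f$ and $\|f\|^2\ge4/9$.
In particular $f=\sum_{j<K}f_je_j$.
Differentiating the simple eigenvalue $\Lambda$ gives
\[
(\log\Lambda)'(\xi)=\langle f,(\partial_\xi u_\xi)f\rangle\ge f_{K-1}^2/16.
\]
Write $U=U_\xi$ and set $f_K=0$.
For $1\le j<K$, the eigenvalue equation reads
\[
\Lambda f_j=\rho s_j\big(U_{j,j-1}f_{j-1}+(2+U_{jj})f_j+U_{j,j+1}f_{j+1}\big),
\]
where the last term is absent if $j=K-1$.
If $|f_{j+1}|\le|f_j|$, then $U_{j,j-1}|f_{j-1}|$ lies between $(\Lambda/\rho-3)|f_j|$ and $(\Lambda/\rho+3)|f_j|$.
As $\rho\le1/100$, downward induction on $j$ gives
\[
8|f_j|\le|f_{j-1}|\le(48/\rho)|f_j|.
\]
Hence $f_0^2\ge\frac{63}{64}\|f\|^2\ge\frac7{16}$, and $(\log\Lambda)'\ge\frac7{256}(\rho/48)^{N-1}\ge\rho^{N-1}48^{-N}$.
We now fix
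\[
\xi=4\epsilon\,48^N\rho^{1-N},
\]
which is at most $1$ by the assumption on $\epsilon$.
Then $\Lambda(\xi)/\Lambda(0)\ge e^{4\epsilon}>(1+\epsilon)/(1-\epsilon)$.

\emph{The observations are close.}
The community chain can be run as follows.
At each step, with probability $1/2$ it restarts from the uniform distribution, and otherwise it moves with the kernel $2\Gamma-1\ge0$.
The latter kernel acts as $R=\diag(1,2\rho s_1,\dots,2\rho s_{K-1})$ on the span of the $e_j$, and as zero on the orthogonal complement.
We reveal the restarts to the observer.
They cut the sequence of hub indicators into i.i.d.\ segments, which have length $\ell\ge1$ with probability $2^{-\ell}$.

Put $\psi(1)=1$ and $\psi(0)=-p_0/(1-p_0)$.
Then $|\psi|\le1$, and under the $\mathrm{Bernoulli}(p_0)$ law $\psi$ has mean zero and variance $1/(H-2)$.
Relative to i.i.d.\ $\mathrm{Bernoulli}(p_0)$ variables, the hub indicators in a segment of length $\ell$ have density
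\[
E\prod_{t=1}^\ell\big(1+u_\xi(a_t)\psi(y_t)\big)=\sum_{I\subseteq\{1,\dots,\ell\}}\varphi_I(\xi)\prod_{t\in I}\psi(y_t),
\]
and this density is at least $(3/4)^\ell$.
Here $\varphi_\emptyset=1$, and for $I=\{t_1<\dots<t_s\}$,
\[
\varphi_I(\xi)=E\prod_{t\in I}u_\xi(a_t)=\big(U_\xi R^{t_2-t_1}U_\xi\cdots R^{t_s-t_{s-1}}U_\xi\big)_{00}.
\]
Expand this entry as a sum over index paths $0=i_0,i_1,\dots,i_s=0$, whose steps have size at most one.
A path depends on $\xi$ only if it uses the corner.
Such a path must climb to $K-1$, stay there for one step, and return.
So it has $s\ge N$ and at least $N-1$ nonzero indices, each of which contributes a factor of modulus at most $2\rho$ from $R$.
Using the row sums of $U_1$, we conclude that $\varphi_I(\xi)=\varphi_I(0)$ for $|I|<N$, and that otherwise
\[
|\varphi_I(\xi)-\varphi_I(0)|\le\xi(2\rho)^{N-1}4^{-|I|}.
\]
The products $\prod_{t\in I}\psi(y_t)$ are orthogonal, and $\sum_I16^{-|I|}=(17/16)^\ell$.
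The $\chi^2$ divergence between the two laws of one segment is therefore at most
\[
\sum_{\ell\ge1}2^{-\ell}\Big(\frac43\Big)^\ell\Big(\frac{17}{16}\Big)^\ell\,\frac{\xi^2(2\rho)^{2N-2}}{(H-2)^N}\le12\epsilon^2\Big(\frac{96^2}{H-2}\Big)^N.
\]
This also bounds the Kullback-Leibler divergence of one segment, and the first $r$ observations are determined by the first $r$ segments.
Take $c=1/(1800\cdot96^2)$ and recall that $H-2\ge H/3$.
For $r\le(cH)^N\epsilon^{-2}$ the total divergence is at most $1/50$.
Pinsker's inequality and Lemma~\ref{lem:two} complete the proof, after fixing for each $n$ the template and assignment of types on which the estimator does worst.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) combines Theorems~\ref{thm:rank} and~\ref{thm:low}.
For part (b), apply Theorem~\ref{thm:full} with the least $k$ such that $(C_2/k)^k\le\epsilon$.
Apply Theorem~\ref{thm:low} to the subclass of rank at most $K'$, where $K'$ is the largest integer such that $(c_0/K')^{K'}\ge\epsilon$.
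Both $k$ and $K'$ are $(1+o(1))K_\epsilon$, and neither depends on $H$.
\end{proof}

For $K=1$ and $H=3$, the networks just constructed are Chung-Lu graphs that meet all the conditions of \citet{DS}.
The values $D_t/\log^3n$ are asymptotically i.i.d.\ on $\{1,3\}$, so $T_2$ has relative fluctuations of order $r^{-1/2}$.
The walk length $O(\epsilon^{-3/2})$ stated in their Theorem~5 is thus too short.
The discrepancy arises near the end of their proof, where $(1+x)^{-1}$ is bounded below by $x^{-1}$ with $x$ of order $\sqrt\epsilon$.
Theorem~\ref{thm:main}(a) shows that the correct order is $H\epsilon^{-2}$.

Finally, we show that the exponent in Theorem~\ref{thm:any} has the right order, even for rapidly mixing networks.

\begin{theorem}\label{thm:lowany}
There is an absolute constant $c>0$ with the following property.
Let $H\ge16$, $0<\omega\le1/4$, $\epsilon\le c$ and $r\le H^{c\log(1/\omega)/\sqrt\epsilon}$.
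For all large $n$, every estimator fails to be $\epsilon$-accurate with probability greater than $1/3$ on some connected $n$-node network with
\[
H(A)\le H,\qquad\omega(A)\ge\omega,\qquad\gamma\ge1/3,\qquad\dmax\le3T_1(A).
\]
\end{theorem}

\begin{proof}
Let $N=\lfloor\log(1/(2\omega))/(5\sqrt\epsilon)\rfloor$, $y_*=1+12\epsilon$, and $y_j=\cos(j\pi/N)$ for $0\le j\le N$.
Lagrange interpolation gives $f(y_*)=\sum_jb_jf(y_j)$ for all polynomials $f$ of degree at most $N$, where $b_j$ has sign $(-1)^j$ and $b_0\ge1$.
Taking $f=\Ch_N$ shows that
\[
\sum_j|b_j|=\Ch_N(y_*)\le e^{5N\sqrt\epsilon}\le1/(2\omega).
\]
Move the terms with odd $j$ to the left side of the interpolation formula, normalize, and change variables to $z=(2+y)/H$.
This gives two finitely supported probability measures $F_+,F_-$ on $[1/H,4/H]$ with equal moments up to order $N$.
Their largest atoms are at $(3+12\epsilon)/H$ and $3/H$, and both have mass at least $2\omega$.

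For $F\in\{F_+,F_-\}$ we build a template as follows.
Each atom $z$ of $F$ is a hub type, with weight $1$ and mass $F(\{z\})/3$.
One further type $\circ$ has weight $\sigma\in(0,1)$ and mass $2/3$.
From $z$, the type chain stays at $z$ with probability $z$ and otherwise moves to $\circ$.
From $\circ$, it moves to $z$ with probability $F(\{z\})(1-z)/2$, and it stays with the remaining probability.
This chain is reversible for the given masses, so it defines a template.
Every state moves to $\circ$ with probability at least $1/2$, so its spectral gap is at least $1/2$.

As $\sigma\to0$, the matrix $B$ tends to the diagonal matrix with entry $z$ for type $z$ and entry $0$ for type $\circ$.
The unit vector in the direction of $(\sqrt{\varpi_ah_a})_a$ tends to the one with entries $\sqrt{F(\{z\})}$ and $0$.
Fix one $\sigma$ so small that both limiting overlaps exceed $\omega$ and the ratio of the two values of $\lambda(B)$ exceeds $(1+\epsilon)/(1-\epsilon)$.
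This is possible because that ratio tends to $1+4\epsilon$.
Note also that $\lambda(B)\ge3/H$ and $\sum_a\varpi_ah_a>1/3$.
By Lemma~\ref{lem:conc} and the Davis-Kahan theorem, both networks have the stated properties with probability tending to one.

The type chain renews at each visit to $\circ$.
Hence the probability of a sequence of hub indicators is a product, with one factor for each step from $\circ$ to $\circ$ and one for each run of hubs.
Apart from constants, these factors are $1-\frac12\int(1-z)\,dF$ and $\int z^{\ell-1}(1-z)^i\,dF$.
Here $\ell$ is the length of the run, and $i\in\{0,1,2\}$ counts the observed visits to $\circ$ next to it.
If all runs are shorter than $N$, the factors agree for $F_+$ and $F_-$.
The total variation distance is therefore at most the probability of seeing $N$ consecutive hubs, which is at most $r(4/H)^{N-1}\le rH^{-(N-1)/2}$.
For $c$ small enough this is at most $1/10$, and Lemma~\ref{lem:two} applies.
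\end{proof}

\section{A numerical example}

We illustrate the role of the higher moments with an exact calculation; we report no simulations.
Suppose that one individual in $21$ belongs to a highly active core.
In units of $\log^3n$, a member of the core expects $28$ contacts inside the core and $20$ outside it.
Everyone else expects $1$ contact inside the core and $9$ outside it.
This model belongs to $\mathcal P(4,2,2)$, and in the same units the nonzero eigenvalues of $P$ are $29$ and $8$.
The limiting walk moments are
\[
M_0=1,\qquad M_1=\frac{538}{31},\qquad M_2=\frac{12714}{31},\qquad M_3=\frac{345602}{31}.
\]
Both $T_1(A)$ and $T_2$ converge to $M_1\approx17.35$, and so they overstate the epidemic threshold by about $67\%$.
The four moments together determine the recurrence $M_{j+2}=37M_{j+1}-232M_j$, whose characteristic polynomial is $(t-29)(t-8)$.
This is the polynomial that $T_4$ fits.
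Products of three consecutive degrees thus recover the correct value $29$, without any knowledge of who belongs to the core.

\section{Discussion}

We have determined how much a random walk reveals about the epidemic threshold through the degrees that it meets.
The Chung-Lu model requires one moment, and each further unit of rank requires two more.
This growth stops at rank about $\log(1/\epsilon)/\log\log(1/\epsilon)$, beyond which additional structure no longer changes the leading term of the exponent.
A nearly parametric rate is therefore attainable with no assumption on rank or smoothness, although for large $H$ the exact rate $r^{-1/2}$ is not.

The results have limitations.
The two sides of Theorem~\ref{thm:main} have different constants in the base of the power, and we have not tried to make these constants practical.
When $H$ grows polynomially in $n$, the required walk can be longer than the network is large.
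The lower bounds concern a simple random walk on which labels and degrees are recorded.
They do not cover surveys that choose whom to query next or that collect covariates.

Two questions seem natural.
Lemma~\ref{lem:oracle} gives a lower confidence bound for $\lambda(A)$ that needs no assumption on $\omega(A)$, and it would be useful to have two-sided intervals that adapt to an unknown rank.
It would also be of interest to find the analogue of Theorem~\ref{thm:main} for bounded expected degrees, where Theorem~\ref{thm:any} still applies to each component but $A$ need not concentrate around $P$.

\end{document}
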